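# Causal Approximation of Unstable Descriptor Systems in the $L_p$-Gain: Nonlinear Can Beat Linear by Any Factor for $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $L_2$-gain, the best causal approximation of an unstable linear system is linear, and its error is the Hankel norm. We study the $L_p$-gain, $1<p<\infty$, for descriptor systems with one input, one output, a proper transfer function and no imaginary eigenvalues. Nonlinear approximations are admitted. Up to a factor depending only on $p$, the optimal error is the $\ell_2$-bound (R-bound) of the family of time-shifted Hankel operators. For each $p\ne2$ there are real rational systems for which a nonlinear approximation beats every linear one, time-varying ones included, by an arbitrarily large factor. This advantage can be obtained with a continuous sampled-data filter of finite memory. For systems of order $n$, the worst ratio of the optimal causal error to the $L_p$ Hankel norm is $n^{|1/2-1/p|/2+o(1)}$.

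## 1 Introduction

Consider a descriptor system

$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1.1}$$

with one input and one output. Suppose that it has no imaginary eigenvalues and that its transfer function $G$ is proper. Its bounded solutions define a convolution operator $T$ on $L_p(\mathbb R)$, which is causal exactly when $G$ is stable. Replacing an unstable model by a stable one therefore means approximating $T$ by a causal operator.

Köhler [13] solved this problem for descriptor systems in the norms of $RH_2$ and $RH_\infty$, building on Nehari [15] and Glover [9]. The $RH_\infty$-norm is the $L_2$-gain, and the optimal error is then the largest Hankel singular value. We ask two questions for the $L_p$-gain. What determines the optimal error? Is it still enough to look among linear systems?

For $p=2$ the answers are classical. Arveson's formula [2] covers time-varying operators, and nonlinearity brings no advantage [12], [18]. Linear time variation can be removed by averaging, an argument used in [19] for the peak gain. For the peak gain, nonlinear controllers were studied in [6], and Stoorvogel [20] gave a control problem in which they do better than linear ones. For other $p$, Böttcher and Silbermann [3, Chapter 2] asked for an analogue of Nehari's theorem. A duality theory for Hankel operators on $L_p(\mathbb R_+)$ is given in [1].

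Let $\nu_p$ be the optimal error over all causal maps, and $\delta_p$ the optimal error over the linear ones. Let $\eta_p$ be the norm of the Hankel operator on $L_p$, and $\rho_p$ the $\ell_2$-bound of the family of its time shifts. Put $p^*=\max\{p,p/(p-1)\}$ and $\alpha=|1/2-1/p|$. For $1<p<\infty$ we prove the following.

1. **A distance formula.** We have $\rho_p\le\nu_p\le(p^*-1)^2\rho_p$ (Theorem 3.2). At $p=2$ this is the classical equality.
2. **Linear approximations are not enough.** For each $p\neq2$, the ratio $\delta_p/\nu_p$ is unbounded on real rational systems (Theorem 3.4). The same gap occurs in feedforward disturbance rejection through a delay (Corollary 4.3).
3. **The exact exponent in the order.** For $p\ne2$, the largest value of $\nu_p/\eta_p$ at order $n$ lies between $c_pn^{\alpha/2}$ and $C_{p,\varepsilon}n^{\alpha/2+\varepsilon}$ for every $\varepsilon>0$ (Theorem 3.5).

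We do not obtain a formula for $\delta_p$. We also do not estimate the order of the systems in 2.

The proof of 1 passes from a game to a martingale inequality by the minimax theorem, a method known from online learning [16]. The example in 2 has lightly damped poles on many time scales. On each scale the frequencies are rationally independent, which keeps $\rho_p$ bounded. Across the scales they contain many approximate arithmetic progressions, which defeats every linear approximation. The tools are $\Lambda(q)$-sets [17], restriction of multipliers [7] and domination by sparse forms in the spirit of [14].

Section 2 fixes the setting and collects the tools. Section 3 states the problem and proves the three results. Section 4 treats realization by a filter, disturbance rejection and the $RH_\infty$-approximation.

## 2 Preliminaries

Signals are complex functions on $\mathbb R$. Throughout, $1<p<\infty$ and $p'=p/(p-1)$. The symbol $\lesssim$ hides constants that depend only on $p$ and on auxiliary exponents. We write $P_r$ for multiplication by the indicator of $(-\infty,r]$, and $Q_r=I-P_r$.

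A system (1.1) is *antistable* if $E$ is regular, $D=0$ and all eigenvalues lie in the open right half-plane. Its *order* $n$ is the size of $A$. In this case

$$G(s)=\int_0^\infty k(\tau)e^{s\tau}\,d\tau\quad(\operatorname{Re}s\le0),\qquad (Tu)(t)=\int_0^\infty k(\tau)u(t+\tau)\,d\tau,\tag{2.1}$$

where $k(\tau)=-Ce^{-\tau E^{-1}A}E^{-1}B$. Every system considered here is the sum of a stable and an antistable one [13, Section 3.1].

**Definition 2.1.** The *$\ell_2$-bound* of a family $(K_r)_{r\in\mathbb R}$ of operators on $L_p$ is the least $\rho$ such that

$$\Big\|\Big(\sum_i|K_{r_i}u_i|^2\Big)^{1/2}\Big\|_p\le\rho\,\Big\|\Big(\sum_i|u_i|^2\Big)^{1/2}\Big\|_p$$

for all finite sequences $r_i\in\mathbb R$, $u_i\in L_p$. The *Hankel operators* of $T$ are $H_r:=P_rTQ_r$. We set $\eta_p:=\sup_r\|H_r\|_{L_p\to L_p}$ and denote the $\ell_2$-bound of $(H_r)$ by $\rho_p$.

On $L_p$ the $\ell_2$-bound is equivalent to the R-bound [11, Chapter 8]. By duality it is the least $\rho$ with

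$$\Big|\sum_i\int(K_{r_i}u_i)v_i\Big|\le\rho\|U\|_p\|V\|_{p'},\qquad U:=\Big(\sum_i|u_i|^2\Big)^{1/2},\quad V:=\Big(\sum_i|v_i|^2\Big)^{1/2}.\tag{2.2}$$

For a system, all $H_r$ are translates of $H_0$. Moreover $\eta_2=\rho_2$ is the largest Hankel singular value $\sigma_1$ of the antistable part.

**Theorem 2.2** ([4], [8], [10]).

(a) (Burkholder) Let $f=\sum_{i\ge0}d_i$ be a finite complex martingale and $S(f)=(\sum|d_i|^2)^{1/2}$. Then $\|f\|_p\le(p^*-1)\|S(f)\|_p$ and $\|S(f)\|_p\le(p^*-1)\|f\|_p$.

(b) (Fefferman–Stein) The Hardy–Littlewood maximal operator $M$ is bounded on $L_a(\mathbb R;\ell_b)$ for $1<a,b<\infty$.

(c) (Marcinkiewicz–Zygmund) A bounded operator on $L_p$ extends to $L_p(\mathbb R;\ell_2)$ with the same norm.

For $a\ge1$, $r\in\mathbb R$ and $j\in\mathbb Z$ we define the local average

$$[u]_{a,r,j}:=\Big(2^{-j}\int e^{-2^{-j}|t-r|}\,|u(t)|^a\,dt\Big)^{1/a}.$$

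**Lemma 2.3.** Let $p>2$, $1\le a<2$ and $1\le b<p'$. Suppose that

$$\Big|\int(K_ru)v\Big|\le\kappa\sum_{j\in\mathbb Z}2^j[u]_{a,r,j}[v]_{b,r,j}$$

for all $r,u,v$. Then the $\ell_2$-bound of $(K_r)$ is $\lesssim\kappa$.

*Proof.* Put $M_au:=(M|u|^a)^{1/a}$. On the interval $r+(2^{j-1},2^j]$ we have $[u]_{a,r,j}\lesssim M_au$ and $[v]_{b,r,j}\lesssim M_bv$. These intervals are disjoint, so $|\int(K_ru)v|\lesssim\kappa\int M_au\,M_bv$. Hence the left side of (2.2) is

$$\lesssim\kappa\,\Big\|\Big(\sum(M_au_i)^2\Big)^{1/2}\Big\|_p\,\Big\|\Big(\sum(M_bv_i)^2\Big)^{1/2}\Big\|_{p'}.$$

Now apply Theorem 2.2(b) on $L_{p/a}(\ell_{2/a})$ and on $L_{p'/b}(\ell_{2/b})$. ∎

A bounded translation-invariant operator on $L_p$ is a Fourier multiplier $m$. Its operator norm $\|m\|_{M_p}$ satisfies $\|m\|_\infty\le\|m\|_{M_p}$ [10]. The next lemma is a case of de Leeuw's restriction principle [7]. The circle $\mathbb T$ carries normalized measure.

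**Lemma 2.4.** Let $m$ be a multiplier on $L_p$ and $N\in\mathbb N$. For almost every $(a,b)\in\mathbb R^2$ and all $\beta\in\mathbb C^N$,

$$\Big|\sum_{j=1}^N\beta_j\,m(a+jb)\Big|\lesssim\|m\|_{M_p}\,N^{1/p}\,\Big\|\sum_{j=1}^N\beta_je^{ij\theta}\Big\|_{L_p(\mathbb T)}.$$

*Proof.* Let $b\neq0$ and let all $\lambda_j=a+jb$ be Lebesgue points of $m$. Fix a nonzero Schwartz function $\phi$ whose Fourier transform has compact support. Put

$$u=\phi(t/R)\sum_j\beta_je^{i\lambda_jt},\qquad v=\phi(t/R)\sum_je^{i\lambda_jt},$$

and let $T_m$ be the operator of $m$. By Plancherel's theorem, $R^{-1}\int(T_mu)\bar v\to\|\phi\|_2^2\sum\beta_jm(\lambda_j)$ as $R\to\infty$.

The moduli of the two exponential sums are periodic. Therefore

$$R^{-1/p}\|u\|_p\to\|\phi\|_p\Big\|\sum\beta_je^{ij\theta}\Big\|_{L_p(\mathbb T)},\qquad R^{-1/p'}\|v\|_{p'}\to\|\phi\|_{p'}\Big\|\sum e^{ij\theta}\Big\|_{L_{p'}(\mathbb T)}.$$

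The Dirichlet kernel in the last factor has norm $\lesssim N^{1/p}$. Hölder's inequality finishes the proof. ∎

## 3 Optimal causal approximations

### 3.1 Problem statement

A map $\Phi\colon L_p\to L_p$ is *causal* if $P_ru=P_r\tilde u$ implies $P_r\Phi(u)=P_r\Phi(\tilde u)$ for every $r$. Its *error* is the least $\gamma\in[0,\infty]$ such that $\|Tu-\Phi(u)\|_p\le\gamma\|u\|_p$ for all $u$.

> **Approximation Problem.** Determine the infimum $\nu_p$ of the errors of all causal maps. Compare it with the infimum $\delta_p$ of the errors of all bounded linear causal operators.

The class defining $\delta_p$ contains all stable linear systems with proper transfer function, of any order. It also contains time-varying and infinite-dimensional ones.

**Lemma 3.1.** Let $T$ be the operator of a system as in Section 1.

(a) The numbers $\eta_p,\rho_p,\nu_p,\delta_p$ depend only on the antistable part.

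(b) We have $\eta_p=\eta_{p'}$, $\rho_p=\rho_{p'}$, $\delta_p=\delta_{p'}$ and $\sigma_1\le\eta_p$.

(c) If a linear causal operator has error $\gamma$, then there is a bounded analytic function $F$ on the right half-plane with $\|G(i\cdot)-F(i\cdot)\|_{M_p}\le\gamma$.

*Proof.* (a) The stable part gives a bounded linear causal operator. It has no Hankel operators, and it can be subtracted from $\Phi$.

(b) Transposition followed by time reversal takes operators on $L_p$ isometrically to operators on $L_{p'}$. It fixes $T$, preserves causality and sends $H_r$ to $H_{-r}$. This gives the equalities. The inequality follows by Riesz–Thorin interpolation between $p$ and $p'$.

(c) The linear causal operators with error at most $\gamma$ form a convex set, which is compact in the weak operator topology. Conjugation by translations preserves this set. By the Markov–Kakutani theorem it contains a translation-invariant operator. That operator is a bounded multiplier and is causal on $L_2$. By the Paley–Wiener theorem, its symbol extends to a bounded analytic function on the right half-plane. ∎

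### 3.2 The distance formula

Time invariance is not needed for the first result.

**Theorem 3.2.** Let $1<p<\infty$ and let $T$ be a bounded linear operator on $L_p(\mathbb R)$. Then

$$\rho_p\le\nu_p\le(p^*-1)^2\rho_p.$$

*Proof. Lower bound.* Let $\Phi$ be causal with error $\gamma$, and let finitely many $r_i,u_i$ be given. We may assume $u_i=Q_{r_i}u_i$. Let $\epsilon_i$ be independent symmetric random variables with finitely many values, and put $u=\sum\epsilon_iu_i$.

By causality, for almost every $t$ the value $\Phi(u)(t)$ depends only on the $\epsilon_i$ with $r_i<t$. Thus

$$(Tu-\Phi(u))(t)=X+Y,\qquad X=\sum_i\epsilon_i(H_{r_i}u_i)(t),$$

where $Y$ is independent of $X$. Since $X$ is symmetric, convexity gives $\mathbb E|X|^p\le\mathbb E|X+Y|^p$. Integrating over $t$,

$$\mathbb E\Big\|\sum\epsilon_iH_{r_i}u_i\Big\|_p^p\le\gamma^p\,\mathbb E\Big\|\sum\epsilon_iu_i\Big\|_p^p.$$

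Let each $\epsilon_i$ be a normalized sum of $l$ independent uniform fourth roots of unity, and let $l\to\infty$. By the central limit theorem, $\mathbb E|\sum\epsilon_ia_i|^p$ tends to $c_p(\sum|a_i|^2)^{p/2}$, where $c_p$ is a complex Gaussian moment. Khintchine's inequality provides uniform integrability and a dominating function. Hence $\rho_p\le\gamma$.

*Upper bound.* Put $\gamma=(p^*-1)^2\rho_p$, which is finite by Theorem 2.2(c).

*Step 1: a random input.* Let $\mathcal U\subset L_p$ be finite, and let $u$ be drawn from $\mathcal U$ with law $\pi$. For two different elements of $\mathcal U$, consider the last time up to which they agree. Let $r_1<\dots<r_N$ be the finite times that occur, and put $r_0=-\infty$, $r_{N+1}=\infty$.

For $0\le i\le N$ let $\mathcal A_i$ be the partition of $\mathcal U$ by agreement up to time $r_{i+1}$. These partitions form a filtration, and $\mathcal A_N$ is discrete. Define

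$$\Phi(u):=T\,\mathbb E[u\mid\mathcal A_i]\quad\text{on }(r_i,r_{i+1}],$$

with the value zero on atoms of probability zero. If two inputs agree up to $r_l$, they lie in the same atom of $\mathcal A_i$ for all $i<l$. So $\Phi$ is causal on $\mathcal U$.

Let $d_i=\mathbb E[u\mid\mathcal A_i]-\mathbb E[u\mid\mathcal A_{i-1}]$. Since $P_{r_i}u$ is $\mathcal A_{i-1}$-measurable, $d_i=Q_{r_i}d_i$. On $(r_l,r_{l+1}]$ the error equals $\sum_{i>l}Td_i$. Therefore, on the whole line,

$$Tu-\Phi(u)=\sum_{i=1}^NH_{r_i}d_i.$$

For almost every $t$ the terms on the right are martingale differences. We apply Theorem 2.2(a) at each $t$, then the definition of $\rho_p$, then Theorem 2.2(a) again:

$$\begin{aligned}\mathbb E\|Tu-\Phi(u)\|_p^p&\le(p^*-1)^p\,\mathbb E\Big\|\Big(\sum|H_{r_i}d_i|^2\Big)^{1/2}\Big\|_p^p\\&\le(p^*-1)^p\rho_p^p\,\mathbb E\Big\|\Big(\sum|d_i|^2\Big)^{1/2}\Big\|_p^p\le\gamma^p\,\mathbb E\|u\|_p^p.\end{aligned}$$

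*Step 2: finitely many inputs.* The causal maps $\mathcal U\to L_p$ form a vector space. On it the functions

$$f_u(\Phi):=\|Tu-\Phi(u)\|_p^p-\gamma^p\|u\|_p^p$$

are convex. The set of $x\in\mathbb R^{\mathcal U}$ for which some $\Phi$ satisfies $f_u(\Phi)<x_u$ for all $u$ is open, convex and closed under increasing coordinates.

Suppose it omits $(\varepsilon^p,\dots,\varepsilon^p)$ for some $\varepsilon>0$. Separation then gives a probability vector $\pi$ with $\sum\pi_uf_u(\Phi)\ge\varepsilon^p$ for all $\Phi$. This contradicts Step 1. So some $\Phi$ is causal on $\mathcal U$ and satisfies

$$\|Tu-\Phi(u)\|_p\le\gamma\|u\|_p+\varepsilon\qquad(u\in\mathcal U).\tag{3.1}$$

*Step 3: all inputs.* The product over $u\in L_p$ of the balls $\{y:\|Tu-y\|_p\le\gamma\|u\|_p+1\}$, each with its weak topology, is compact. For finite $\mathcal U$ and $0<\varepsilon<1$, its elements that are causal on $\mathcal U$ and satisfy (3.1) form a closed set. By Step 2 these sets have the finite intersection property. A common element is a causal map with error at most $\gamma$. ∎

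In particular $\eta_p\le\rho_p\le\nu_p\le\delta_p$. For a system and $p=2$, all four equal $\sigma_1$ [13].

### 3.3 Linear approximations are not enough

We need a probability density on the plane whose projections in $N$ directions are concentrated near the resonances of the system. Put

$$\lambda_j(a,b):=a+jb,\qquad\pi_w(\xi):=\frac{w}{\pi(w^2+\xi^2)}.$$

For a probability density $f$ on $\mathbb R^2$, let $f^{(j)}$ be the density of $\lambda_j$ under $f$.

**Lemma 3.3.** Let $f$ be a probability density on $\mathbb R^2$, $1\le j\le N$ and $\varepsilon>0$. There are a finite set $X\subset\mathbb R$, linearly independent over $\mathbb Q$, and a probability vector $(\theta_\omega)_{\omega\in X}$ with the following property. For every sufficiently small $w>0$ there is a probability density $g$ with

$$g^{(j)}=\sum_{\omega\in X}\theta_\omega\pi_w(\cdot-\omega),\qquad\|g^{(l)}-f^{(l)}\|_1<\varepsilon\quad(1\le l\le N,\ l\ne j).$$

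*Proof.* Taking a projection is an $L_1$-contraction, so we may assume that $f$ is continuous with compact support. We use the coordinates $(x,b)$ with $x=a+jb$. Then $\lambda_l=x+(l-j)b$. For $l\ne j$ we have $f^{(l)}=\int h_l(x)\,dx$, where

$$h_l(x)(\xi)=|l-j|^{-1}f\Big(x,\frac{\xi-x}{l-j}\Big).$$

The map $x\mapsto h_l(x)\in L_1(\mathbb R)$ is continuous and has compact support. Approximate these integrals by Riemann sums of mesh $\Delta$, with a common set $X$ of tags. The tags can be chosen rationally independent, since each has to avoid only a countable set.

As $\Delta\to0$, the number $Z=\Delta\sum_\omega\int f(\omega,b)\,db$ tends to $1$. Fix $\Delta$ so small that $Z^{-1}\Delta\sum_\omega h_l(\omega)$ is within $\varepsilon/2$ of $f^{(l)}$ for every $l\neq j$. Put

$$g(x,b):=Z^{-1}\Delta\sum_{\omega\in X}\pi_w(x-\omega)f(\omega,b).$$

Then $g^{(j)}$ has the required form. For $l\ne j$ we have $g^{(l)}=\pi_w*\big(Z^{-1}\Delta\sum_\omega h_l(\omega)\big)$, and $\pi_w$ is an approximate identity as $w\to0$. ∎

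**Theorem 3.4.** Let $1<p<\infty$, $p\ne2$. There are constants $c_p,C_p>0$ such that for every $N\in\mathbb N$ some real antistable system satisfies

$$\nu_p\le C_p\qquad\text{and}\qquad\delta_p\ge c_pN^{\alpha}.$$

*Proof.* By Theorem 3.2 it suffices to bound $\rho_p$ in place of $\nu_p$. By Lemma 3.1(b) we may then assume $p>2$. Fix an even integer $q>p$.

*Step 1: construction.* Start with any probability density on $\mathbb R^2$. Apply Lemma 3.3 successively for $j=1,\dots,N$, with $\varepsilon=N^{-2}$. At stage $j$ we obtain a set $X_j$ and weights $\theta_\omega$, and we are then free to choose the width $w_j$. Put $Y_j=X_j\cup(-X_j)$. We take for $w_j$ a power of $2$ so small that the lemma applies and the following three conditions hold.

(i) For all $\beta\in\mathbb C^{Y_j}$, with $K$ depending only on $q$,

$$\Big(\int_0^\infty\Big|\sum_{\omega\in Y_j}\beta_\omega e^{-i\omega\tau}\Big|^qw_je^{-w_j\tau}\,d\tau\Big)^{1/q}\le K\|\beta\|_2.$$

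(ii) For each $\omega\in X_j$ we have $\sum_{\omega'\in Y_j\setminus\{\omega\}}2w_j^2|\omega-\omega'|^{-2}\le1/8$.

(iii) For each $l<j$ we have $(|Y_l|+|Y_j|)\,2w_j/w_l\le1/(8N)$.

Only (i) needs comment. The integral is a polynomial in $\beta$ and $\bar\beta$, whose coefficients are formed from the numbers $w_j/(w_j+i\lambda)$. Here $\lambda$ is an integer combination of elements of $X_j$. As $w_j\to0$ these numbers tend to $1$ if $\lambda=0$, and to $0$ otherwise. By rational independence, the polynomial converges uniformly on $\|\beta\|_2=1$ to

$$\mathbb E\Big|\sum_{\omega\in X_j}(\beta_\omega z_\omega+\beta_{-\omega}\bar z_\omega)\Big|^q,$$

where the $z_\omega$ are independent and uniform on $\mathbb T$. Khintchine's inequality bounds this by a constant depending only on $q$.

Let $f$ be the final density. Its $j$-th projection was exact at stage $j$ and has been changed fewer than $N$ times since. Thus

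$$\|f^{(j)}-\varphi_j\|_1\le\frac1N,\qquad\varphi_j:=\sum_{\omega\in X_j}\theta_\omega\pi_{w_j}(\cdot-\omega).\tag{3.2}$$

With signs $c_j=\pm1$ to be chosen below, we define

$$G(s):=\sum_{j=1}^Nc_j\sum_{\omega\in Y_j}\frac{w_j}{w_j+i\omega-s}.\tag{3.3}$$

This function is real rational and antistable. Its kernel in (2.1) is $k(\tau)=\sum_jc_jw_je^{-w_j\tau}\sum_{\omega\in Y_j}e^{-i\omega\tau}$.

*Step 2: $\rho_p\lesssim1$ for every choice of signs.* Put

$$A^\pm_{j,\omega}(u):=\int_0^\infty u(r\pm\tau)e^{-i\omega\tau}\,w_je^{-w_j\tau}\,d\tau.$$

Then

$$\int(H_ru)v=\sum_jc_jw_j^{-1}\sum_{\omega\in Y_j}A^+_{j,\omega}(u)A^-_{j,\omega}(v).$$

Write $w_j=2^{-n_j}$. The integers $n_j$ are distinct by (iii). The dual form of (i) gives $\big(\sum_\omega|A^\pm_{j,\omega}(u)|^2\big)^{1/2}\le K[u]_{q',r,n_j}$. By the Cauchy–Schwarz inequality,

$$\Big|\int(H_ru)v\Big|\le K^2\sum_j2^{n_j}[u]_{q',r,n_j}[v]_{q',r,n_j}.$$

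Since $q'<p'<2$, Lemma 2.3 gives $\rho_p\lesssim1$.

*Step 3: test functions that annihilate stable systems.* Put

$$\psi_{w,\omega}(\xi):=\frac{w}{\pi(w+i(\xi-\omega))^2},\qquad\text{so that}\quad|\psi_{w,\omega}|=\pi_w(\cdot-\omega).$$

If $F$ is bounded and analytic on the right half-plane, then $\int F(i\xi)\psi_{w,\omega}(\xi)\,d\xi=0$. A residue calculation gives

$$\int\frac{w'}{w'+i\omega'-i\xi}\,\psi_{w,\omega}(\xi)\,d\xi=\frac{2ww'}{(w+w'+i(\omega'-\omega))^2}.\tag{3.4}$$

Take $w=w_j$ and $\omega\in X_j$. For the term of (3.3) with $(w',\omega')=(w,\omega)$, the value (3.4) is $1/2$. By (ii), the other terms with index $j$ contribute at most $1/8$ in modulus. For a term with another index, (3.4) is at most $2\min\{w,w'\}/\max\{w,w'\}$ in modulus. By (iii), all such terms together contribute at most $1/8$.

Let $m(\xi)=G(i\xi)-F(i\xi)$ with $F$ as above. Define

$$\chi_j:=\varphi_j^{-1}\sum_{\omega\in X_j}\theta_\omega\psi_{w_j,\omega}.$$

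Then $|\chi_j|\le1$, and we have shown that $\operatorname{Re}\,c_j\int m\chi_j\varphi_j\ge1/4$. We sum over $j$ and use (3.2). With $\mathbb E_f$ denoting expectation over $(a,b)$ with density $f$, this gives

$$\frac N4\le\mathbb E_f\Big|\sum_{j=1}^Nc_j\chi_j(\lambda_j)\,m(\lambda_j)\Big|+\|m\|_\infty.\tag{3.5}$$

*Step 4: choice of the signs.* Neither $f$ nor the $\chi_j$ depend on the signs. Averaging over all signs and using Khintchine's inequality, we find a choice with

$$\mathbb E_f\Big\|\sum_{j=1}^Nc_j\chi_j(\lambda_j)e^{ij\theta}\Big\|_{L_p(\mathbb T)}\lesssim N^{1/2}.$$

This choice does not depend on $F$.

Now let a linear causal operator have error $\gamma$. Take $F$ from Lemma 3.1(c), so that $\|m\|_\infty\le\|m\|_{M_p}\le\gamma$. Apply Lemma 2.4 in (3.5) with $\beta_j=c_j\chi_j(\lambda_j)$. We obtain $N\lesssim\gamma N^{1/p+1/2}$, that is, $\gamma\gtrsim N^\alpha$. ∎

The theorem also holds for real signals. If $\Phi$ approximates a real system, then $\operatorname{Re}\Phi$ has no larger error on real inputs. A real linear operator on $L_p$ has the same norm as its complexification.

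### 3.4 Comparison with the Hankel norm

We now determine how much is lost if $\rho_p$ is replaced by the norm of a single Hankel operator. The lower bound rests on the classical fact that translations are not R-bounded on $L_p$ for $p\neq2$ [11].

**Theorem 3.5.** Let $1<p<\infty$, $p\ne2$.

(a) For every $\varepsilon>0$, each antistable system of order $n$ satisfies $\nu_p\le C_{p,\varepsilon}\,n^{\alpha/2+\varepsilon}\eta_p$.

(b) For every $n\geq2$, some nonzero real antistable system of order at most $n$ satisfies $\nu_p\ge c_p\,n^{\alpha/2}\eta_p$.

*Proof.* As before, we may estimate $\rho_p$ and assume $p>2$.

*Part (a).* Normalize $\eta_p=1$. On $L_2$ the operator $H_0$ has kernel $k(x+y)$, rank at most $n$ and norm $\sigma_1\le1$. Write $k(x+y)=\sum\sigma_if_i(x)g_i(y)$ with orthonormal systems $f_i$ and $g_i$, which consist of continuous functions. We compute the Hilbert–Schmidt norm, and we integrate along $x+y=\tau$. This gives

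$$\int_0^\infty\tau|k(\tau)|^2d\tau\le n,\qquad\tau|k(\tau)|\le n.\tag{3.6}$$

Choose a smooth $\psi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}\tau)=1$ for $\tau>0$. Let $K_j$ be the operator (2.1) with kernel $k_j(\tau)=k(\tau)\psi(2^{-j}\tau)$. Then $T=\sum K_j$.

We claim that

$$\|K_j\|_{L_p\to L_p}\lesssim1,\qquad\|K_j\|_{L_2\to L_2}\lesssim1.\tag{3.7}$$

By scaling, take $j=0$. Write $\psi(\tau)=\int e^{i\xi\tau}\hat\psi(\xi)\,d\xi$. If $u$ is supported in $[r,r+1/4]$, then $K_0u$ is supported in $[r-2,r]$, and

$$(K_0u)(t)=\int\hat\psi(\xi)\,e^{-i\xi t}\,H_r(e^{i\xi\cdot}u)(t)\,d\xi.$$

This proves the bounds for such $u$. A general $u$ is a sum of such pieces, and their images have bounded overlap. So (3.7) holds.

Put $\mu_j=2^{j/2}\|k_j\|_2$. By (3.6), $\sum\mu_j^2\le2n$ and $\|k_j\|_\infty\le2n2^{-j}$. The set $\mathcal J=\{j:\mu_j^2>\sqrt n\}$ therefore has at most $2\sqrt n$ elements.

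We may assume $\vartheta:=\alpha+2\varepsilon<1/2$. Choose $1<a<2$ and $p<q<\infty$ with $1/a-1/q=\vartheta$. Note that $\int(P_rK_jQ_ru)v$ involves $u$ only on $[r,r+2^{j+1}]$ and $v$ only on $[r-2^{j+1},r]$.

*Indices $j\notin\mathcal J$.* The norms of $K_j\colon L_1\to L_2$ and $K_j\colon L_2\to L_\infty$ are at most $2^{-j/2}\mu_j$. Interpolating with the $L_2$-bound in (3.7) gives

$$\|K_j\|_{L_a\to L_q}\lesssim(2^{-j/2}\mu_j)^{2\vartheta}\le2^{-j\vartheta}n^{\vartheta/2}.$$

Hence $|\int(P_rK_jQ_ru)v|\lesssim n^{\vartheta/2}\,2^j[u]_{a,r,j}[v]_{q',r,j}$. By Lemma 2.3, these indices contribute $\lesssim n^{\alpha/2+\varepsilon}$ to $\rho_p$.

*Indices $j\in\mathcal J$, near parts.* Let $d=n^{-q}$. Split $u$ and $v$ into the parts within distance $d2^j$ of $r$ and the remaining parts. By Hölder's inequality, the near part of $u$ has $L_1$-norm $\lesssim d^{1/q}2^j[u]_{q',r,j}$, and likewise for $v$. So each term with a near factor is

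$$\lesssim\|k_j\|_\infty\,d^{1/q}\,2^{2j}[u]_{q',r,j}[v]_{q',r,j}\lesssim2^j[u]_{q',r,j}[v]_{q',r,j}.$$

By Lemma 2.3, these terms contribute $\lesssim1$.

*Indices $j\in\mathcal J$, remaining parts.* We use (2.2). Let $u_{ij}$ be the restriction of $u_i$ to $r_i+[d2^j,2^{j+1}]$, and $v_{ij}$ that of $v_i$ to $r_i-[d2^j,2^{j+1}]$. Put $U_j=(\sum_i|u_{ij}|^2)^{1/2}$ and $V_j=(\sum_i|v_{ij}|^2)^{1/2}$.

A point lies in at most $\Lambda=2+q\log_2n$ of the intervals $[d2^j,2^{j+1}]$. Thus $\sum_jU_j^2\le\Lambda U^2$ and $\sum_jV_j^2\le\Lambda V^2$. Since $p'<2<p$, it follows that

$$\Big(\sum_j\|U_j\|_p^p\Big)^{1/p}\le\Lambda^{1/2}\|U\|_p,\qquad\Big(\sum_j\|V_j\|_{p'}^2\Big)^{1/2}\le\Lambda^{1/2}\|V\|_{p'}.$$

We apply (3.7), Theorem 2.2(c) and Hölder's inequality with $\alpha+1/p+1/2=1$:

$$\Big|\sum_{j\in\mathcal J}\sum_i\int(K_ju_{ij})v_{ij}\Big|\lesssim\sum_{j\in\mathcal J}\|U_j\|_p\|V_j\|_{p'}\le|\mathcal J|^\alpha\Lambda\,\|U\|_p\|V\|_{p'}.$$

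Since $|\mathcal J|^\alpha\Lambda\lesssim n^{\alpha/2+\varepsilon}$, part (a) is proved.

*Part (b).* Let $N=\lfloor\sqrt{n/2}\rfloor$. The Fejér kernel $\mathcal F(\theta)=\sum_{|l|<N}(1-|l|/N)e^{il\theta}$ is nonnegative and has mean $1$. It is at least $4N/\pi^2$ for $|\theta|\le\pi/N$. The kernel

$$k(\tau):=\sum_{j=1}^N2^{-j}e^{-2^{-j}\tau}\,\mathcal F(\tau-2\pi j/N)\ge0$$

belongs to a real antistable system of order at most $N(2N-1)\le n$.

Divide both half-lines into intervals of length $2\pi$, numbered by $l,l'\ge0$. By Young's inequality, the corresponding block of $H_0$ has norm at most

$$\int_{2\pi(l+l')}^{2\pi(l+l'+2)}k\le4\pi\sum_j2^{-j}e^{-2\pi2^{-j}(l+l')}\lesssim\frac1{l+l'+1}.$$

Hilbert's inequality on $\ell_p$ gives $\eta_p\lesssim1$.

Put $I=[0,\pi/N]+2\pi\mathbb Z$ and $t_j=2\pi2^j$. For $1\le j\le N$ and $r\in\{t_j,2t_j,\dots,t_N\}$, let $u_{j,r}$ be the indicator of $(I+2\pi j/N)\cap[r,r+t_j)$. These sets are pairwise disjoint and lie in $[0,2t_N]$. So the square function of the $u_{j,r}$ has norm at most $(2t_N)^{1/p}$.

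For $t\in I\cap[r-t_j,r)$, the $j$-th term of $k$ alone gives

$$(H_ru_{j,r})(t)\ge2^{-j}e^{-4\pi}\cdot\frac{4N}{\pi^2}\cdot\frac{2^j\pi}{N}\gtrsim1.$$

For each $j$, the intervals $[r-t_j,r)$ cover $[0,t_N)$. Hence the square function of the $H_ru_{j,r}$ is $\gtrsim\sqrt N$ on $I\cap[0,t_N)$. This set has measure $t_N/(2N)$. Therefore $\rho_p\gtrsim N^{1/2-1/p}\gtrsim n^{\alpha/2}$. ∎

## 4 Application

### Realization by a filter

The map in Theorem 3.2 was found by compactness. We show that an ordinary digital filter does almost as well. On $\mathbb C^N$ we use the $\ell_p$-norm and write $u^j=(u_1,\dots,u_j)$. A map is causal if its first $j$ outputs depend only on $u^j$, for each $j$.

**Lemma 4.1.** Let $\Gamma$ be an $N\times N$ matrix. Suppose that a causal map $\Psi$ satisfies $\|\Gamma u-\Psi(u)\|\le\gamma_0\|u\|$ for all $u$. Then for every $\gamma>\gamma_0$, some continuous, positively homogeneous causal map satisfies this inequality with $\gamma$.

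*Proof.* We use dynamic programming. Put $V_N(u,y)=\|\Gamma u-y\|^p-\gamma^p\|u\|^p$ and

$$W_j(u^j,y^{j-1})=\inf_{y_j}V_j(u^j,y^j),\qquad V_{j-1}(u^{j-1},y^{j-1})=\sup_{u_j}W_j(u^j,y^{j-1}).$$

Choosing all later inputs zero gives

$$V_j\ge\|(\Gamma(u^j,0))^j-y^j\|^p-\gamma^p\|u^j\|^p.\tag{4.1}$$

Next choose $y_i=\Psi(u)_i$ for all $i\ge j$. Then $\|\Gamma u-y\|\le\gamma_0\|u\|+\|y^{j-1}\|+(\|\Gamma\|+\gamma_0)\|u^{j-1}\|$. Since $\gamma_0<\gamma$, there are $\kappa,c>0$ with

$$W_j\le\kappa(\|u^{j-1}\|+\|y^{j-1}\|)^p-c|u_j|^p.\tag{4.2}$$

In particular $V_0\le0$.

By (4.1) and (4.2), each infimum and supremum can be restricted to a compact set, locally uniformly in the other variables. Backward induction shows that $V_j$ and $W_j$ are continuous and positively homogeneous of degree $p$. They are also strictly convex in the $y$-variables, because the extrema are attained.

So the minimizer $y_j$ is unique, and it is a continuous, positively homogeneous function of $(u^j,y^{j-1})$. Choosing it at each step defines a causal map with $V_N\le V_{N-1}\le\dots\le V_0\le0$. ∎

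For $h>0$ let $\bar u_j$ be the mean of $u$ on $[jh,(j+1)h)$. A *sampled-data filter* is a map

$$\Phi(u)(t)=\phi(\bar u_{j-1},\dots,\bar u_{j-N}),\qquad t\in[jh,(j+1)h),$$

where $\phi\colon\mathbb C^N\to\mathbb C$ is continuous and positively homogeneous. It is causal, has finite memory and has finite $L_p$-gain.

**Theorem 4.2.** Let $1<p<\infty$. For every antistable system and every $\varepsilon>0$, some sampled-data filter has error at most $\nu_p+\varepsilon$.

*Proof.* Let $\Phi_0$ be causal with error less than $\nu_p+\varepsilon/4$. Let $\Pi_h$ replace $u$ by the step function with values $\bar u_j$, and let $\Delta_h$ be the delay by $h$. Both are contractions.

Translation is continuous in $L_1$, and $k\in L_1$. Hence $(I-\Pi_h)T$, $T(I-\Pi_h)$ and $T(I-\Delta_h)$ tend to zero in norm as $h\to0$. Fix $h$ with $\|T-\Pi_hT\Delta_h\Pi_h\|<\varepsilon/4$.

Identify step functions with sequences. Then $\Pi_hT$ is convolution with a summable sequence $(a_i)$, and $\Pi_h\Phi_0$ is a causal approximation of it with error less than $\nu_p+\varepsilon/4$. The same holds after restricting inputs and outputs to a block of $N$ consecutive indices. On such a block, Lemma 4.1 gives a continuous, positively homogeneous causal approximation with error less than $\nu_p+\varepsilon/2$.

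Partition $\mathbb Z$ into blocks of length $N$ and apply this map on each block. Then average over the $N$ possible partitions. We obtain a shift-invariant map $\Psi$ whose output is a continuous, positively homogeneous function of the last $N$ inputs. It approximates convolution with $a_i\max\{1-|i|/N,0\}$ with error at most $\nu_p+\varepsilon/2$.

For large $N$ this sequence is within $\varepsilon/4$ of $(a_i)$ in $\ell_1$. Then $u\mapsto\Psi(\Delta_h\Pi_hu)$ is the required filter. ∎

The proof gives no bound on the memory $N$.

### Disturbance rejection through a delay

Let a measured disturbance $d$ act on an output through a stable system $W$. Let the control $v=\Phi(d)$ act after a delay $\tau_0$. The output is then $z=Wd-\Delta_{\tau_0}v$.

**Corollary 4.3.** Let $1<p<\infty$, $p\ne2$, and let $\kappa>0$. There are a real rational stable $W$ and a delay $\tau_0$ with the following property. Some sampled-data filter makes the $L_p$-gain from $d$ to $z$ at most $1$, while every bounded linear causal controller gives a gain of at least $\kappa$.

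*Proof.* By Theorems 3.4 and 4.2 and scaling, there is a real antistable system with $\delta_p\ge\kappa+1$ and a sampled-data filter with error at most $1/2$.

The impulse response of $\Delta_{\tau_0}T$ is $k(\tau_0-t)$ for $t\le\tau_0$, and zero afterwards. For large $\tau_0$, its part on $t<0$ has $L_1$-norm less than $1/4$. Real sums of decaying exponentials are dense in real $L_1(0,\infty)$. So there is a real rational stable $W$ with $\|W-\Delta_{\tau_0}T\|\le1/2$. The delay is an isometry. Hence, for every $\Phi$, the gain from $d$ to $z$ differs from the error of $\Phi$ by at most $1/2$. ∎

### The $RH_\infty$-approximation

Finally, we bound the loss incurred by keeping the approximation of [13]. Take an antistable system of order $n$. Its optimal $RH_\infty$-approximation $F$ from [13] has order at most $n$, and $m(\xi)=G(i\xi)-F(i\xi)$ satisfies $\|m\|_\infty=\sigma_1$.

The real and imaginary parts of $m$ are rational of degree at most $4n$. So $m$ has total variation at most $16n\sigma_1$, and its $r$-variation is $\lesssim n^{1/r}\sigma_1$. By [5], if $r\ge2$ and $\alpha<1/r$, then $\|m\|_{M_p}$ is bounded by a constant times the sum of $\|m\|_\infty$ and the $r$-variation. For every $\varepsilon>0$ we conclude that

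$$\sigma_1\le\eta_p\le\nu_p\le\delta_p\le\|m\|_{M_p}\le C_{p,\varepsilon}\,n^{\alpha+\varepsilon}\sigma_1.$$

Thus the $RH_\infty$-approximation is within a factor $C_{p,\varepsilon}n^{\alpha+\varepsilon}$ of the best causal map. By Theorem 3.4, for $p\neq2$ no linear method achieves a factor independent of $n$. The exact growth of $\delta_p/\nu_p$ with the order is not determined here.
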